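# Joint Object Matching at the Information Limit on Every Map Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint matching seeks consistent correspondences among $n$ objects from corrupted maps computed along the edges of a map graph. Sharp guarantees are known only for special graphs. This paper treats every map graph.

For partially similar objects with up to $m$ points, we allow any pattern of shared features in which neighboring objects overlap substantially. When $m\log m\ge C\log n$, a polynomial-time algorithm attains the recovery threshold of an oracle that is told which maps are correct. When $m\log m=o(\log n)$, the same task is at least as hard as finding a planted clique.

For fully similar objects of fixed size, and for synchronization over any fixed finite group, no such barrier exists. Exact recovery has a sharp threshold, at which the Bhattacharyya distance of one measurement equals the connectivity threshold of percolation on the map graph. A polynomial-time algorithm attains this threshold on every graph, even when the fraction of correct maps tends to zero.

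## 1 Introduction

Structure from motion, shape analysis and reassembly all require correspondences across many objects. Maps computed for one pair at a time are unreliable, but they constrain one another. Chen, Guibas and Huang [1] showed that their semidefinite program, MatchLift, can use these constraints to correct a dominant fraction of random outliers. Their analysis assumes a random map graph and random visibility of features, and it loses logarithmic factors. Three questions remain.

1. **Arbitrary Map Graphs.** Real map graphs contain clusters, long chains and bottlenecks. How much corruption can a given graph tolerate?
2. **Arbitrary Partial Similarity.** Features are not seen independently at random, and a collection may contain far more of them than any one object does. Is recovery still possible?
3. **The Cost of Computation.** Maximum likelihood is NP-hard in the worst case. Does an efficient method need more data than exhaustive search?

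### 1.1 Contributions

1. **Partial Similarity.** For objects of size at least of order $\log n/\log\log n$, outliers are essentially no more harmful than missing maps (Theorem 1). Under a planted clique hypothesis, this order of size cannot be reduced (Theorem 2).
2. **Fundamental Limit.** For fully similar objects of fixed size, we determine the recovery threshold of every graph, including its constant (Theorem 3).
3. **Algorithm.** That threshold is attained in polynomial time, with no assumption on degrees, expansion or geometry (Theorem 4).

### 1.2 Prior Art

- **Object Matching.** Semidefinite relaxations were analyzed in [1, 2], and spectral and iterative methods in [3, 4]. Cycle-based methods [5] allow general graphs with enough clean short cycles. These results do not give the threshold of a general graph.
- **Recovery from Pairwise Measurements.** For binary labels, sharp thresholds are known on random graphs [6, 7] and on rings, lines and grids [8]. The closest work on general graphs is that of Chen, Suh and Goldsmith [9]. Their conditions for maximum likelihood match up to constants on homogeneous graphs. Percolation bounds for the weaker goal of nontrivial correlation appear in [10], and efficient approximate recovery on general graphs in [11].
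- **Borrowed Techniques.** We count cuts by random contraction, following [12], and use Grothendieck's inequality as in [13]. Our margin property is a form of Bilu–Linial stability [14]. Shrinking regions with small boundary follows [15], and recursive sparse cuts follow [16]. Transferring a labeling through a small vertex sample is an idea from [17]. Reusing held-out data whose answers are predictable is familiar from adaptive data analysis [18].

### 1.3 Organization

Section 2 sets up the problem, Section 3 describes the algorithms, and Section 4 states the guarantees. Section 5 lists what remains open. The appendices contain all proofs.

## 2 Problem Formulation and Preliminaries

### 2.1 Terminology

- **Objects and Features.** Object $i$ is a set $O_i$ of at most $m$ points. The ground truth partitions all points into *features*, each with at most one point per object. The true map on $(i,j)$ pairs points of the same feature.
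- **Map Graph.** Maps are observed on the edges of a connected simple graph $G=(V,E)$ with $|V|=n$. For a feature $f$, let $G_f$ be the subgraph induced by the objects containing $f$.
- **Connectivity.** Write $\partial S$ for the edges leaving $S$, and $\mu=\mu(G)$ for the minimum cut size. Define $\tau=\tau(G)$ so that deleting each edge independently with probability $e^{-\tau}$ leaves $G$ connected with probability $1/2$.

### 2.2 Input and Output

The input is a partial matching $Y_e$ on each edge. Exact recovery means returning the true partition into features.

### 2.3 Joint Matching in Group Form

Under full similarity, the true maps are $x_i^*(x_j^*)^{-1}$ with $x_i^*\in S_m$. We allow any finite group $\Gamma$ of order $g\ge2$ in place of $S_m$. The goal is to recover $x^*$ up to a common right factor, called a *shift*.

The *score* of a labeling $x$ is the number of edges with $Y_{ij}=x_ix_j^{-1}$. Let $D(x)$ be the set of edges on which $x_ix_j^{-1}$ is wrong. These are the edges whose ends receive different values under $i\mapsto(x_i^*)^{-1}x_i$.

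## 3 Methodology

### 3.1 Large Objects: Relax, Test and Merge

Suppose each true map has at least $qm$ pairs, and orient every edge $e=(i,j)$. Divide $O_i$ into blocks of size $r=\lceil4/q\rceil$, padding the last block. Choose one point uniformly from each block, independently for each edge. Pairs of $Y_e$ that start at chosen points are *training pairs*. The others are *held out*.

The algorithm maintains clusters of points, initially singletons. Let $[a]$ be the cluster of $a$.

- Two points are *joined* if they share a cluster.
- An edge is *open* if fewer than $3qm/4$ pairs of points of its two objects are joined.
- A cluster is *active* if its objects are incident to open edges at least $(\log nm)^{0.9}$ times.

For a matrix $X$ indexed by clusters, $\mathrm{Test}(X)$ accepts each map having at least $qm/3$ held-out pairs $(a,b)$ with $X_{[a][b]}\ge3/4$. It then merges clusters along all pairs of the accepted maps.

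**Algorithm 1.**

1. Apply $\mathrm{Test}(\mathrm{Id})$ until the clusters stop changing.
2. Maximize $\sum X_{[a][b]}$, summed over training pairs on open edges whose clusters are both active. Require $X\succeq0$, unit diagonal, and zero entries for distinct clusters meeting a common object.
3. Apply $\mathrm{Test}(X)$. Return to step 1 if the clusters changed, and otherwise output them.

Step 2 is a MatchLift-type relaxation on the contracted problem. Solving it to additive error one suffices.

### 3.2 Small Objects: Contraction

A small map is too short to be tested alone. Instead, we split the data into a main sample and three weak auxiliary samples, and contract one edge per round. Each round finds a region of one of two kinds.

- **A bounded region with small boundary.** Only boundedly many of its labelings can be optimal for the main sample. They all agree on some edge.
- **A large, well-connected region.** The auxiliary samples label a neighborhood correctly outside a bounded set. The main sample repairs the remaining errors near one edge.

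The choice of edge never depends on the auxiliary samples, so they can be reused in every round. Appendix E gives the full procedure.

## 4 Theoretical Guarantees: Exact Recovery

### 4.1 Randomized Model

Each edge is independently an *inlier* with probability $p$, in which case it carries the true map. Outliers are independent.

- **Partial model.** The law of an outlier on $(i,j)$ is invariant under permutations of $O_j$. It is otherwise arbitrary and unknown.
- **Group model.** Outliers are uniform on $\Gamma$.

In the group model, maximum likelihood maximizes the score. Put
$$
b=\frac{1-p}{g},\qquad a=b+p,\qquad I=-\log\bigl(1-(\sqrt a-\sqrt b)^2\bigr).
$$

In the partial model, the *oracle* discards all outliers and composes the remaining maps. It succeeds exactly when the inliers connect every $G_f$. Throughout, $n\to\infty$.

### 4.2 Main Theorems

**Theorem 1 (Partial Similarity).** Fix $q,\delta\in(0,1)$. Suppose every true map on $G$ has at least $qm$ pairs, and
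$$
m\log m\ge\frac{20}{q}\log n,\qquad p\ge(\log n)^{-1/3}.
$$
Suppose the oracle fails with probability at most $(nm)^{-\delta}$ at inlier rate $(1-\delta)p$. Then Algorithm 1 recovers all features at rate $p$ with probability $1-o(1)$, in time polynomial in $n$ and $m$.

**Theorem 2 (Hardness for Smaller Objects).** Fix $p\in(0,1)$, and let $m\ge2$ satisfy $m\log m=o(\log n)$. There is a family of instances on the complete graph with the following properties.

1. All other hypotheses of Theorem 1 hold, with $q=\delta=1/2$.
2. Exhaustive search within the family succeeds with probability $1-o(1)$.
3. A polynomial-time recovery algorithm would find a planted clique of size $\lceil n^{1/4}\rceil$ in $G(n,\rho)$, for some $\rho=n^{-o(1)}$ with $\rho\le1/2$.

The planted clique hypothesis says that the last task is impossible in polynomial time. For fixed $m$, the density $\rho$ is constant, as in the usual hypothesis [19]. For growing $m$, we assume its extension to densities $n^{-o(1)}$.

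**Theorem 3 (Sharp Threshold).** Fix $\Gamma$ and $\delta\in(0,1)$, and let $0<p\le1-\delta$ depend on $n$.

1. If $I\ge(1+\delta)\tau$ and $I\mu\to\infty$, maximum likelihood succeeds with probability $1-o(1)$.
2. If $I\le(1-\delta)\tau$ and $\tau\mu\to\infty$, every estimator fails with probability $1-o(1)$ for uniform $x^*$.
3. If $I\mu=O(1)$, every estimator has error bounded away from zero for uniform $x^*$.

**Theorem 4 (No Computational Gap).** Under the hypotheses of Theorem 3(1), a randomized algorithm given $p$ and $\delta$ recovers every $x^*$ with probability $1-o(1)$. Its running time is $f(g,\delta)\,n^{O(1)}$, with an absolute exponent.

These results have three implications.

1. **Optimality of the Oracle.** No method that composes correct correspondences can beat the oracle. Suppose further that each feature has a twin seen by the same objects, as under full similarity. Order the points randomly, with outlier laws independent of that order. When the oracle fails, exchanging two twins on one component gives an equally likely truth. Thus every estimator errs with at least half the oracle's failure probability.
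2. **A Complete Criterion for Fixed Groups.** Parts 2 and 3 of Theorem 3 show that exact recovery requires $I\mu\to\infty$ and $\liminf I/\tau\ge1$. Theorem 4 attains this limit up to any fixed relative slack.
3. **Partial Similarity Can Be Harder.** Under the planted clique hypothesis, partial and full similarity already differ computationally at $m=2$.

### 4.3 Comparison with Prior Approaches

- **Random Graphs.** Consider the model of [1] with uniform outliers and constant visibility probability $p_{\rm set}$. Let the number $M$ of features lie between $C\log n$ and $n^{O(1)}$. In its range of $p$, Theorem 1 gives recovery when $np_{\rm obs}p_{\rm set}p\ge(1+\delta)\log(nM)$. The condition in [1] is $np_{\rm obs}p_{\rm set}^4p^2\ge C\log^4(nM)$.
- **General Graphs.** The efficient guarantee of [6] deteriorates with the spectral gap, and the decoder of [9] is exhaustive. Theorem 4 has neither limitation. On the complete graph, $\tau\sim(\log n)/n$, and the threshold is $p\sim2\sqrt{\log n/(gn)}$.

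## 5 Conclusions

On every map graph, joint matching attains a percolation threshold in polynomial time for large partially similar objects and for fully similar objects of fixed size. Small objects with arbitrary visibility meet a planted clique barrier.

Several cases remain open. We do not cover full similarity for all slowly growing $m$, or small objects with random visibility. Theorem 1 does not reach the polynomially small inlier rates that [1] allows on random graphs. The constants in Theorem 4 are too large for practical use, and no experiments are reported.

## Appendix A: Preliminaries and Notation

The constants $c,C>0$ depend only on the fixed parameters $q,g,\delta$. For $y:V\to[g]$, let $B(y)$ be the set of edges whose ends receive different values. The next two lemmas hold for multigraphs and are proved in Appendix F.

**Lemma 1.** Fix $g$ and $\theta\in(0,1)$. Let $\sigma\ge\tau$, with $\sigma\mu$ sufficiently large. For $A\subseteq E$, $t\ge\mu$ and $j\ge0$,
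$$
\#\{y:|B(y)\cup A|\le t,\ |B(y)\setminus A|\le j\}\le e^{\sigma j+\theta\sigma t}.
$$

Taking $A=\varnothing$ and integrating by parts gives, for $t\ge\mu$,
$$
\sum_{y:\,|B(y)|\ge t}e^{-(1+2\theta)\sigma|B(y)|}\le\frac3\theta e^{-\theta\sigma t}.\tag{1}
$$

**Lemma 2.** Suppose every cut has at least $\mu_0>0$ edges. Let $j=\lceil4t/\mu_0\rceil$ and $r\ge j$. Labelings with $|B(y)|\le t$ have at most $2g(6gr/j)^j$ distinct restrictions to any set of at most $r$ vertices.

In particular, for $t\ge\mu$, the cuts of size at most $t$ have VC dimension $O(t/\mu)$ as a family of edge sets. Indeed, shattering $d\ge j$ edges forces $2^d\le4(24d/j)^j$.

We also use Grothendieck's inequality. If $X\succeq0$ has unit diagonal, then
$$
|\langle M,X\rangle|\le2\max_{s,t\text{ sign vectors}}s^\top Mt.\tag{2}
$$

## Appendix B: Proof of Theorem 1

Put $N=nm$.

### B.1 Every cut has many inliers

We first show that, with probability $1-o(1)$,
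$$
\text{every cut }F\text{ of every }G_f\text{ has at least }c\max\{p|F|,\log N\}\text{ inliers}.\tag{3}
$$

Delete each inlier independently with probability $\delta$. A cut with at most $j$ inliers is emptied with probability at least $\delta^j$. So such a cut exists with probability at most $\delta^{-j}N^{-\delta}$, which is $o(1)$ for $j=c\log N$. This handles cuts of size $O(\log N/p)$.

For larger cuts, set $\sigma=-\log(1-(1-\delta)p)\asymp p$. The oracle hypothesis gives $\sigma\ge\tau(G_f)$ and $\sigma\mu(G_f)\ge\delta\log N$ for every nonsingleton feature. Deleting inliers with probability $\delta/2$ shows that a fixed cut has at most $j$ inliers with probability at most
$$
(2/\delta)^je^{-(\sigma+\delta p/2)|F|}.
$$
For $j=cp|F|$, this is at most $e^{-(1+2\theta)\sigma|F|}$ with $\theta=\delta^2/8$. By (1), cuts larger than $C\log N/p$ contribute at most $N^{-2}$ per feature. This proves (3). Condition on an inlier set satisfying it.

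### B.2 No outlier is accepted

Consider the ideal run in which outliers are always rejected. Its clusters lie within features, and it never uses the held-out pairs of an outlier.

The points of an object have orthonormal Gram vectors. By Bessel's inequality, each $a\in O_i$ therefore has at most one $b\in O_j$ with $X_{[a][b]}\ge3/4$.

Given its domain and training pairs, the rest of an outlier is a uniform injection. It would pass a given test with probability at most
$$
2^m/\lceil qm/3\rceil!\le m^{-qm/4}\le n^{-5}.
$$
There are $O(n^4)$ tests. The actual and ideal runs thus coincide with probability $1-o(1)$.

### B.3 Counting intermediate states

Call a clustering *closed* if it is generated by inlier maps and every inlier edge is open or has all its pairs joined. Step 1 produces a closed clustering, because each map has at most $qm/4+1$ training pairs.

Let $U$ be the set of open edges, and let $h$ be the number of inliers in $U$. A closed clustering is determined by these $h$ edges. If $h=0$, it is the truth. Assume $h\ge1$.

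Each open edge has at least $qm/4$ unjoined true pairs. Summing (3) over cluster boundaries gives $mh\ge cpm|U|$, so
$$
|U|\le Ch/p.\tag{4}
$$
Every cluster that is a proper part of a feature is active, again by (3). There are at most $2m|U|/(\log N)^{0.9}$ active clusters.

We claim that at most $\exp(Ch\log\log n)$ closed clusterings have a given $h$. The inlier boundaries of the clusters consist of open edges and have total size at most $2mh$. Each open inlier lies in at least $qm/4$ of them.

Select each cluster with probability $4\log\log n/(qm)$. An open inlier remains uncovered with probability at most $1/\log n$. Charge each selected boundary its size, and each uncovered edge $\log n$. Some selection describes all open inliers at total charge at most $Ch\log\log n$.

By (3) and Lemma 2, there are at most $e^{Cj}$ inlier cuts of size $j$, over all features. Consequently $\sum e^{-C\cdot\text{charge}}\le1$, summed over these cuts and over single edges, for a large $C$. At most $e^{Cw+1}$ collections then have total charge at most $w$. This proves the claim.

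### B.4 The relaxation makes progress

Fix a closed clustering, and restrict the following matrices to active clusters.

- $A$ counts training pairs on open edges.
- $A^*$ counts all true pairs on open inliers.
- $\bar A$ is the mean of the outlier part of $A$, given the outliers' domains and training points.

Set $M=A-A^*/r-\bar A$. For sign vectors $s,t$, the edges contribute independent centered terms to $s^\top Mt$. Each term is a martingale with at most $m$ bounded increments, obtained by exposing block choices or images. By Azuma's inequality and (4), with $\omega=(\log n)^{0.01}$,
$$
\Pr\{s^\top Mt>mh/\omega\}\le e^{-cpmh/\omega^2}.
$$
The logarithm of the number of clusterings and sign vectors is at most
$$
Ch\log\log n+\frac{Cmh}{p(\log N)^{0.9}}=o(pmh/\omega^2).
$$
A union bound and (2) give $|\langle M,X\rangle|=o(mh)$ for all closed clusterings and all feasible $X$. Orthonormality gives $|\langle\bar A,X\rangle|\le|U|/\sqrt q=o(mh)$.

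The matrix $X^*$ indicating equality of features is feasible. Hence the solution $X$ satisfies $\langle A^*,X^*-X\rangle=o(mh)$. Every unjoined true pair of an open inlier is counted in $A^*$, and every joined pair has $X$-value one.

Some open inlier therefore has $X$-value at least $3/4$ on all but $o(m)$ of its pairs. It passes the test and causes a merge. So the algorithm stops only at the truth. ∎

## Appendix C: Proof of Theorem 2

Let points $1,\dots,m-1$ be common to all objects. Point $m$ is shared by a hidden set $\mathcal K$ of $k=\lceil n^{1/4}\rceil$ objects and is private elsewhere. Outliers are uniform on the $M_m\le(m+1)^m$ partial matchings. Each feature graph is complete on $n$, $k$ or one vertex, so the oracle hypothesis holds.

Search for the $k$-set containing the most full identity maps. A set differing from $\mathcal K$ in $j$ members does at least as well with probability at most $e^{-cp^2jk}$, by Hoeffding's inequality. There are at most $n^{2j}$ such sets, so the search succeeds.

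Let $P_1$ be the law of a map inside $\mathcal K$, and $P_0$ its law elsewhere. Put $\rho=(1-p)/M_m=n^{-o(1)}$. Every atom of $P_0$ is at least $\rho$, so $P_0=\rho P_1+(1-\rho)P'$ for a distribution $P'$.

Given a planted clique instance of density $\rho$, sample $P_1$ on its edges and $P'$ on its nonedges. This produces exactly the matching instance above, with $\mathcal K$ the clique. ∎

## Appendix D: Proof of Theorem 3

Put $L=\log(a/b)$. The ratios $p/L$ and $I/L^2$ extend to positive continuous functions at $L=0$. Thus $L\asymp p$ and $I\asymp p^2$, uniformly for $p\le1-\delta$.

The *gain* of $x^*$ over $x$ is their score difference. It is a sum of independent variables $w_e$, $e\in D(x)$, equal to $1$, $-1$, $0$ with probabilities $a$, $b$, $1-a-b$. We have $\mathbb Ee^{-Lw_e/2}=e^{-I}$.

Part 1 follows from Chernoff's bound and (1), with $\sigma=I/(1+\delta)$. For part 3, shift one side of a minimum cut. The two hypotheses have Bhattacharyya coefficient $e^{-I\mu}$, so their testing error is at least $e^{-2I\mu}/4$.

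We now prove part 2. Repeating every edge $j$ times can only help the estimator. It divides $\tau$ by $j$ and preserves $\tau\mu$. We may therefore assume $(1-\delta)\tau/2\le I\le(1-\delta)\tau$. Fix a sufficiently small $\theta>0$.

**A large family of cuts.** The definition of $\tau$ gives $\sum_Fe^{-\tau|F|}\ge1/2$, summed over cuts. So for some $t\ge\mu$, at least $e^{(1-\theta)\tau t}$ cuts have size at most $t$. Otherwise the sum would be at most $e^{-\theta\tau\mu}/\theta$.

By Lemma 1, the family $\mathcal F$ of cuts with sizes in $[t/2,t]$ has at least $e^{(1-2\theta)\tau t}$ members. Apply the lemma again with $A=F\in\mathcal F$. For uniform $F'\in\mathcal F$,
$$
\Pr\{|F\cap F'|\ge j\}\le e^{-\tau j+4\theta\tau t}.\tag{5}
$$

**Tilting.** For each $F$, shift the truth on one side by a nonidentity element. Tilt each resulting $w_e$ by $e^{-\beta w_e}$. At $\beta=L/2$, the tilted mean is zero and the relative entropy is $I$.

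Take $\beta/L$ slightly above $1/2$, by an amount depending only on $g$ and $\delta$. Then the tilted mean is at most $-4c_*p$, and the relative entropy $J$ is at most $(1-\delta/2)\tau$. Let $\ell_F=\prod_{e\in F}\ell_{F,e}$ be the likelihood ratio of this tilt.

Let $\mathcal E_F$ be the event that the gain is at most $-c_*pt$ and
$$
\sum_{e\in F\cap F'}\log\ell_{F,e}\le J|F\cap F'|+\theta\tau t\quad\text{for all }F'\in\mathcal F.\tag{6}
$$
For at most $t$ independent centered variables bounded by $v$, the expected largest sum over a family of VC dimension $d$ is $O(v\sqrt{dt})$ [20, §8.3]. Here this is $O(pt/\sqrt\mu)=o(\tau t)$. Together with Chebyshev's inequality for the gain, this shows that $\mathcal E_F$ has tilted probability $1-o(1)$.

**Second moment.** Let $R=|\mathcal F|^{-1}\sum_F\ell_F\mathbf1_{\mathcal E_F}$. Then $\mathbb ER=1-o(1)$. By (6),
$$
\mathbb E[\ell_F\mathbf1_{\mathcal E_F}\ell_{F'}]\le e^{J|F\cap F'|+\theta\tau t}.
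$$
Using (5), we get $\mathbb ER^2\le(2/\delta)e^{5\theta\tau t}$. Hence the event $\mathcal B$ that some gain is at most $-c_*pt$ has probability at least $e^{-6\theta\tau t}$.

**Concentration.** Let $\mathcal A$ be the event that all these gains are nonnegative. Moving from $\mathcal B$ into $\mathcal A$ requires changing at least $c_*pt/2$ of the at most $t$ coordinates of a witnessing cut. The convex distance is therefore at least $u=c_*p\sqrt t/2$.

Talagrand's inequality [21] gives $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-u^2/4}$. Since $p^2\asymp\tau$ and $\theta$ is small, $\Pr(\mathcal A)\to0$. Maximum likelihood, which is optimal for uniform $x^*$, thus fails with probability $1-o(1)$. ∎

## Appendix E: Proof of Theorem 4

### E.1 Splitting the data

Write $W_L(y\mid z)\propto e^{L\mathbf1\{y=z\}}$ for the measurement channel. If $\sum_iL_i=L$, one sample of $W_L$ can be converted into conditionally independent samples of the $W_{L_i}$.

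To see this, fix outputs $(y_i)$ and set $v(z)=\prod_iW_{L_i}(y_i\mid z)$. Superadditivity of $e^u-1$ gives $\min_zv(z)\ge b\sum_zv(z)$. On observing $y$, output $(y_i)$ with probability
$$
\Bigl(v(y)-b\sum_zv(z)\Bigr)\big/p.
$$
These probabilities sum to one, and their average under $W_L(\cdot\mid z)$ is $v(z)$.

Create a main sample $Y^0$ with parameter slightly below $L$, so that its distance is at least $I(1+\delta/2)/(1+\delta)$. Divide the remainder equally among $Y^1,Y^2,Y^3$. Their inlier rate is $p_1\ge cp$.

By (1) and Chernoff's bound, $\sum_{\varnothing\ne S\ne V}e^{-I|\partial S|}=o(1)$, and with probability $1-o(1)$,
$$
\text{the }Y^0\text{-gain over every }x\text{ is at least }c_1p|D(x)|.\tag{7}
$$

For a partition of $V$, a *bundle* consists of all edges between two parts. Orient these edges consistently, and count the occurrences of each group element among the values $(x_i^*)^{-1}Y^0_{ij}x_j^*$. Let $\operatorname{osc}(B)$ be the largest count minus the smallest.

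With probability $1-o(1)$, every partition with $t>0$ crossing edges satisfies
$$
\sum_B\operatorname{osc}(B)^2/|B|\le Cp^2t,\tag{8}
$$
summed over its $\lfloor p^2t\rfloor$ largest bundles.

Indeed, $\operatorname{osc}(B)\le p|B|+R_B$, where $R_B$ is a maximum of $g^2$ centered sums. Hoeffding's lemma gives $\mathbb E\exp(R_B^2/(4|B|))\le2g^2$. Thus (8) fails for a fixed partition with probability at most $e^{-2It}$. The sum over partitions is at most $\exp(\sum_Se^{-I|\partial S|})-1=o(1)$.

The sum in (8) includes every bundle with at least $p^{-2}$ edges. It includes all bundles when there are at most $g+1$ parts. In particular, for the bundle between parts $u$ and $v$,
$$
\operatorname{osc}(B)\le Cp\sqrt{|B|(|\partial u|+|\partial v|)}.\tag{9}
$$

### E.2 Rounds and independence

Contracting an edge whose true ratio is known gives another instance of the group model. In that instance, oscillations of bundles are observable. Let $G_k$ be the current loopless multigraph, with $k$ vertices.

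We contract until $k=\lceil\log_gn\rceil$ and then maximize the $Y^0$-score exhaustively. By (7), this last step is correct.

Choose constants successively so that
$$
1\ll K\ll Q\ll1/\kappa\ll1/\eta\ll1/\varepsilon.
$$
The generic constants $c,C$ do not depend on them. Put
$$
\lambda=(\log k)/p^2,\qquad s=\lceil K\lambda\rceil,\qquad d=\lceil\eta\lambda\rceil.
$$
A bundle and its edges are *heavy* if the bundle has at least $\varepsilon\lambda$ edges, and *light* otherwise. A heavy edge stays heavy until it is contracted.

The edge chosen in a round will depend only on the graph, private randomness, and $Y^0$ on heavy edges. Consider the ideal run, which always contracts the chosen edge with its true ratio. Given its choices so far, the auxiliary samples and $Y^0$ on the currently light edges retain their original laws.

We show that each ideal round computes the true ratio unless (7) or (8) fails, or an event of conditional probability at most $k^{-2}$ occurs. Summing over $k$ then proves the theorem.

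If a bundle has at least $s$ edges, its plurality value in $Y^2$ suffices. Assume from now on that no such bundle exists.

### E.3 Replacing light edges by hubs

Choose $c_0>0$ so that $Ic_0\lambda\le\frac12\log k$. At most $\sqrt k$ vertex sets have boundary smaller than $c_0\lambda$. They can be listed in polynomial time, since cuts can be enumerated in increasing order with polynomial delay [22].

Discard every vertex lying in such a set of size at most $k^{1/8}$, and drop its edges. This drops at most $\sqrt k(k^{1/4}s+c_0\lambda)=o(k\lambda)$ edges. The remaining $k-o(k)$ vertices are *ordinary*. Every bounded nonempty set of ordinary vertices has boundary at least $c_0\lambda$ in $G_k$.

Repeatedly drop the light edges at any vertex having fewer than $d$ of them left. This drops at most $kd$ edges. At each vertex, divide the remaining light edges into *stars* of sizes between $d$ and $2d$.

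These edges form a multigraph $\mathcal S$ on at most $k^2$ stars. Each star inherits the true label of its vertex.

**Lemma 3.** In polynomial time, without reading measurements, one can select a subgraph $\mathcal S'$ with minimum degree at least $\eta d$ and all but a $3\eta$ fraction of the edges of $\mathcal S$.

From $Y^1$, one can then compute functions $\phi_\alpha$ on the $\mathcal S$-neighbors of each $\alpha\in\mathcal S'$. With probability at least $1-k^{-3}$, each component $h$ of $\mathcal S'$ has an element $x_h^*\in\Gamma$ such that, for every $\alpha\in h$,
$$
\phi_\alpha(\beta)=x_\beta^*(x_h^*)^{-1}
$$
for all but an $\eta$ fraction of the edges $\alpha\beta$ of $\mathcal S$.

The proof is in Appendix F. Drop the light edges outside $\mathcal S'$.

Form a multigraph $G'$ on the ordinary vertices and one *hub* for each component $h$. Keep the heavy edges between ordinary vertices. Replace each retained light edge $uv$ by $uh$ and $hv$. If its stars are $\alpha,\beta$, a measurement $Y_{uv}$ supplies the measurement $Y_{uv}\phi_\alpha(\beta)$ on $uh$, and symmetrically on $vh$.

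The *volume* of an ordinary vertex is its degree in $G_k$. The volume of a hub is its degree in $G'$. A hub contains at least $\eta^2/\varepsilon$ stars, so its volume is at least $\eta^4\lambda/\varepsilon>s/\eta$. The total volume lies between $ck\lambda$ and $2k^2s$. At most $C\eta\operatorname{vol}(G')$ edges were dropped.

### E.4 Choosing a region

Maintain a partition of $G'$ into pieces, initially a single piece. A split of a piece is *legal* if its smaller side has volume $v\ge Q\lambda$ and fewer than $s+v/\log^2k$ edges cross it.

Let $b(Z)$ count edges of $G'$ leaving $Z$, together with ends of dropped edges in $Z$. Let
$$
\mathcal E(Z)=\sum_B\frac{\operatorname{osc}(B)^2}{p^2|B|},
$$
summed over the heavy bundles of $G_k$ meeting $Z$.

A vertex lies on the smaller side of $O(\log k)$ splits. After any sequence of legal splits,
$$
\sum_Zb(Z)\le2s\cdot\#\{\text{pieces}\}+C\eta\operatorname{vol}(G').
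$$
Also $\sum_Z\mathcal E(Z)\le C\operatorname{vol}(G')$ by (8). We can therefore choose a piece with
$$
b(Z)+\eta\mathcal E(Z)\le2s+C\eta\operatorname{vol}(Z).\tag{10}
$$
Every piece has volume at least $Q\lambda$.

### E.5 A bounded region

Suppose $\operatorname{vol}(Z)\le s/\eta$. Then $Z$ contains no hub, has bounded size, and satisfies $|\partial Z|\le b(Z)\le Cs$ in $G_k$.

For distinct labelings $x,x'$ of $Z$, let $S$ be the set where they differ. Let $\beta$ count the edges from $S$ to the outside of $Z$. Let $\Delta$ be $\beta$ plus the number of internal edges on which their ratios differ. Then $\Delta\ge|\partial S|\ge c_0\lambda$.

Let $\operatorname{sc}$ be the $Y^0$-score on heavy edges inside $Z$. Call $x$ *admissible* if, for every $x'\ne x$,
$$
\operatorname{sc}(x)-\operatorname{sc}(x')\ge\tfrac12c_1p\Delta-Cp\sqrt{\beta(\Delta+|\partial Z|)}.\tag{11}
$$

**The truth is admissible.** Extend $x'$ by the truth and apply (7). To bound the boundary contribution, partition $Z$ by the value of $(x^*)^{-1}x'$ and make the outside one further part. Then (8) and Cauchy–Schwarz give the last term of (11). By (9), internal light edges contribute at most
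$$
C|Z|^2p\sqrt{\varepsilon\lambda\operatorname{vol}(Z)}\le c_1c_0p\lambda/2.
$$

**Few labelings are admissible.** Add (11) in both directions for two admissible labelings. Since $\beta\le Cs$ and $\Delta\ge c_0\lambda$, we obtain
$$
\Delta\le K_1\lambda,\qquad\beta\ge\lambda/K_1.
$$
Here and below, the $K_i$ depend on $K$ but not on $Q$.

Suppose there are $M\ge2$ admissible labelings. The inner end of a random edge of $\partial Z$ distinguishes any given two with probability bounded below in terms of $K$. Hence some $K_2\log M$ vertices distinguish all pairs.

Contract the outside of $Z$ to one vertex. The resulting graph has minimum cut at least $c_0\lambda$. Fix an admissible $x_0$, and apply Lemma 2 to the labelings $x_0^{-1}x$, extended by the identity. This gives $M\le(K_3\log M)^{K_3}$, so $M\le K_4$.

There are at least $(Q\lambda-Cs)/2>K_1K_4\lambda$ edges inside $Z$. All admissible labelings agree on one of them, and we contract it.

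### E.6 A large region

Suppose $\operatorname{vol}(Z)>s/\eta$. By (10), $b(Z)\le C\eta\operatorname{vol}(Z)$ and $\mathcal E(Z)\le C\operatorname{vol}(Z)$.

**Choosing the edge.** An edge at an ordinary vertex $u\in Z$ is *missing* if it was dropped or its representative at $u$ leaves $Z$. Define the *cost* of $u$ as its number of missing edges plus $\sum\operatorname{osc}(B)/p$ over its missing heavy bundles. By Cauchy–Schwarz, the total cost is at most $C\sqrt\eta\operatorname{vol}(Z)$.

Call an ordinary vertex *small* if its degree is below $3Q\lambda$. *Link* two small vertices of $Z$ if their bundle has at least $\kappa\lambda$ edges. Put $r=\lceil3Q/c_0\rceil$. A small vertex is *exposed* if it is within link distance $r$ of a vertex of cost above $\kappa\lambda$.

The link graph has degree at most $3Q/\kappa$. Since $\eta$ is sufficiently small, fewer than $\operatorname{vol}(Z)/8$ edges meet exposed vertices.

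Each edge of $G_k$ contributes at most four to $\operatorname{vol}(Z)$. A contributing edge without both ends in $Z$ is counted in $b(Z)$. So at least $\operatorname{vol}(Z)/4-b(Z)$ edges have both ends in $Z$. Choose one, $uv$, with neither end exposed.

Let $U$ consist of the small vertices within link distance $r$ of $u$ or $v$. Let $W$ consist of $u$, $v$, $U$, and the neighbors of $U$ in $G'[Z]$. The size of $W$ is bounded.

**Finding short paths.** For all disjoint $A,B\subseteq W$ of volumes at least $Q\lambda$, we seek $s$ edge-disjoint $A$–$B$ paths in $G'[Z]$ by shortest augmentations.

Suppose the current flow has value below $s$. Consider a residual search ball around $A$ that avoids $B$ and has volume $w\le\operatorname{vol}(Z)/2$. Either it defines a legal split, or at least $w/(2\log^2k)$ residual edges leave it. In the second case, the next ball is larger by at least that volume. The same holds for the backward search from $B$.

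We thus find either a legal split or an augmenting path of length $O(\log^3k)$. On finding a split, perform it and return to E.4. This happens fewer than $|V(G')|$ times. Otherwise each path system has total length at most $s\log^4k$.

**Testing along the paths.** Estimate each heavy bundle by plurality in $Y^2$. Estimate each star's ratio to its hub by plurality over all its $\mathcal S$-edges. For a light edge, use $Y^2$ at one end and $Y^3$ at the other.

Condition on functions $\phi$ satisfying Lemma 3. These estimates are then independent. Put $\vartheta=p_1^2/16$. An estimate based on $n_i\ge\varepsilon\lambda$ measurements is wrong with probability at most $ge^{-2\vartheta n_i}$.

Suppose a path system uses this estimate $f_i\le n_i$ times, and let $R=\sum_if_i\mathbf1\{i\text{ is wrong}\}$. Then
$$
\log\mathbb Ee^{\vartheta R}\le\sum_ig\vartheta f_ie^{-\vartheta n_i}\le g\vartheta s(\log^4k)k^{-c\varepsilon}\le1.
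$$
So more than half the paths carry the true ratio, except with probability $e^{1-\vartheta s/2}\le k^{-4}$.

Call a labeling of $W$ *plausible* if it agrees with more than half the paths in every system. The truth is plausible. For any plausible $x$, the function $(x^*)^{-1}x$ takes a common value on any two disjoint sets of volume at least $Q\lambda$.

It follows that, after a shift, $x$ is correct outside a set $S_0$ of volume below $3Q\lambda$. Otherwise its level sets could be grouped into two sets of volume at least $Q\lambda$. In particular, $S_0$ consists of at most $r$ small vertices.

**Repairing the errors.** Now let $\operatorname{sc}$ be the $Y^0$-score on the edges of $G'[Z]$ meeting $U$. Call a labeling *locally optimal* if every change on a nonempty subset of $U$ of size at most $r$ lowers this score.

Change the truth on exactly such a set $S$. By (7), the original score falls by at least $c_1c_0p\lambda$. The fall in $\operatorname{sc}$ differs from this for two reasons.

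- Missing heavy bundles contribute at most $r\kappa p\lambda$.
- A light edge at $S$ may be missing, have an incorrect $\phi$-value, or have both ends in $S$. There are at most $(r\kappa+3rQ\eta+r^2\varepsilon)\lambda\le2r\kappa\lambda$ such edges.

By E.2, the discrepancies from these light edges are conditionally independent. Each is bounded by three and has mean at most $3p$ in absolute value. Their total is at most $C\sqrt{r\kappa}\,p\lambda$, except with probability $k^{-4}$.

There are only boundedly many changes to consider. Hence the truth is locally optimal, with margin at least $c_1c_0p\lambda/2$.

Finally, let $x$ be plausible and locally optimal, shifted as above. Suppose $u\in S_0$, and let $S\subseteq U$ be its link component within $S_0$. Restoring the truth on $S$ gains at least the stated margin, apart from bundles between $S$ and $S_0\setminus S$.

Each such bundle has fewer than $\kappa\lambda$ edges. By (9), their total effect is at most $Cr^2\sqrt{Q\kappa}\,p\lambda$, which is below the margin. This contradicts local optimality. Thus $u\notin S_0$, and likewise $v\notin S_0$.

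Any plausible, locally optimal labeling therefore gives the true ratio on $uv$. We find one by enumeration and contract $uv$.

The conditional failure probability of the round is at most $k^{-2}$. All enumerations within it have size bounded in terms of $g$ and $\delta$, which gives the stated running time. ∎

## Appendix F: Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

We may assume $j\le t$. Give the edges independent rate-one exponential clocks. Fix an eligible $y$, and put $F=B(y)\cup A$. Let $R(u)$ be the number of components formed by the edges outside $F$ that have rung by time $u$.

Let $\mathcal C$ be the event that all edges rung by time $\sigma$ connect $G$. Then $\Pr(\mathcal C)\ge1/2$. Removing an edge adds at most one component, so $\mathbb E[R(\sigma);\mathcal C]\le1+\sigma t$.

At any time, at least $\mu R(u)/2-t$ edges outside $F$ join different components. Therefore, for $u\ge\sigma$,
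$$
\frac{d}{du}\mathbb E[R(u);\mathcal C]\le t-\frac\mu2\mathbb E[R(u);\mathcal C].
$$
At time $\sigma'=(1+\theta/2)\sigma$, this expectation is at most
$$
r=2t/\mu+(1+\sigma t)e^{-\theta\sigma\mu/4}.
$$
So $R(\sigma')\le4r$ with probability at least $1/4$. Independently, with probability at least $e^{-\sigma'j}$, no edge of $B(y)\setminus A$ has rung.

On both events, the rung edges outside $A$ form at most $4r$ components, and $y$ is constant on each. In any outcome, this holds for at most $g^{4r}$ labelings. The required count is thus at most $4g^{4r}e^{\sigma'j}$. For large $\sigma\mu$, this is at most $e^{\sigma j+\theta\sigma t}$. ∎

### F.2 Proof of Lemma 2

The Nash-Williams–Tutte theorem says that a $2h$-edge-connected multigraph has $h$ edge-disjoint spanning trees. Doubling the edges gives a random spanning tree that contains each edge with probability at most $2/\mu_0$.

Choose one labeling for each restriction. By averaging, some tree contains at most $j$ edges of $B(y)$ for at least half of them. Its minimal subtree spanning the specified vertices consists of at most $2r$ paths between specified vertices and branch points.

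The restriction is determined by a root value, the at most $j$ paths with unequal end values, and the new values on those paths. The total count is at most
$$
2g\sum_{i\le j}\binom{2r}{i}g^i\le2g(6gr/j)^j.\qquad∎
$$

### F.3 A coarse estimator

**Lemma 4.** For every $\xi>0$ there is $\Lambda=\Lambda(\xi,g)$ with the following property. On any multigraph with $n'$ vertices, edge set $F$ and inlier rate $p_1$, a polynomial-time algorithm returns $\hat x$ with
$$
\mathbb E|D(\hat x)|\le\xi|F|+\Lambda n'/p_1^2.
$$
The law of $(x^*)^{-1}\hat x$ does not depend on $x^*$.

*Proof.* Let $\Pi$ be the left regular representation. Maximize
$$
\sum_{uv\in F}\Bigl\langle\Pi(Y_{uv})-\frac{1-p_1}{g}\mathbf1\mathbf1^\top,\ X_{uv}\Bigr\rangle
$$
over $X\succeq0$ with identity diagonal blocks. Each coefficient has mean $p_1\Pi(z_{uv})$, where $z_{uv}$ is the true ratio.

By (2), Hoeffding's lemma and a maximum over $2^{2gn'}$ sign choices, the expected uniform deviation of the objective is $O(\sqrt{n'|F|})$. Let $v_{u,a}$ be Gram vectors of the solution, and put
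$$
\Delta_{uv}=\sum_{a\in\Gamma}\|v_{u,z_{uv}a}-v_{v,a}\|^2.
$$
Comparison with the truth gives $\mathbb E\sum\Delta_{uv}\le C\sqrt{n'|F|}/p_1$.

For one standard Gaussian vector $\gamma$, set $\hat x_u=\arg\max_a\langle\gamma,v_{u,a}\rangle$. The two largest coordinates at a vertex are within $t$ of each other with probability at most $g^2t$. So $uv$ is wrong with probability at most $g^2t+4\Delta_{uv}/t^2$. Take $t=\xi/(2g^2)$ and apply the arithmetic–geometric mean inequality.

For the last assertion, first replace $Y_{uv}$ by $r_uY_{uv}r_v^{-1}$, with independent uniform $r_u$, and undo this change afterward. ∎

### F.4 Proof of Lemma 3

Let $\mathcal S$ have $N$ nodes and $M\in[Nd,2Nd]$ directed edges. Its multiplicities are at most $\zeta d$, where $\zeta=\varepsilon/\eta$. Choose constants with
$$
1/\eta\ll1/\xi\ll\Lambda'\ll1/\rho\ll1/\rho'\ll1/\zeta.
$$
Set $\pi=\Lambda'\rho/(p_1^2d)$ and $J=\lfloor\xi/(8\pi)\rfloor$. Then $\pi\to0$ and $J\ge20\xi^{-2}\log k$.

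**The design.** We perform $J$ trials. Each trial independently samples node sets $R$ and $T$, at rates $\rho$ and $\rho'$, and works on their disjoint union. It requests each directed $R$–$R$ edge with probability $\pi/\rho^2$, and each $R$–$T$ edge with probability $\pi/(\rho\rho')$.

A request is granted if no other request, in any trial, concerns the same edge. A given request is denied with probability at most $4J\pi+o(1)\le\xi$.

Apply Lemma 4 to the granted edges of each trial, obtaining $\hat x$. Given the design, the trials are independent.

**Passing to all eligible edges.** A trial makes $2\pi M$ requests on average, and $\rho N/p_1^2\le\pi M/\Lambda'$. Thus $\hat x$ is wrong on at most $5\xi\pi M$ requests in expectation.

Given $R$ and $T$, let $X(x)$ count the requests on which a fixed labeling $x$ is wrong. Write $\bar X(x)$ for its mean. Since $\mathbb Ee^{-X(x)}\le e^{-\bar X(x)/2}$,
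$$
\mathbb E\max_x\{\bar X(x)/2-X(x)\}\le(|R|+|T|)\log g.
$$
Consequently $\mathbb E\bar X(\hat x)\le11\xi\pi M$.

**Passing to all neighborhoods.** Let $\nu_\alpha$ be the distribution of the other end of a uniform edge at $\alpha$. For $e=\alpha\beta$, put $\nu_e=(\nu_\alpha+\nu_\beta)/2$ and
$$
Z_x(e)=(\rho')^{-2}\,\nu_e^{\otimes2}\{(a,b)\in T^2:x_ax_b^{-1}\text{ is wrong}\},\qquad f_x(e)=\min\{1,Z_x(e)\}.
$$
By Chebyshev's inequality, except with probability $3\zeta/\rho'$,
$$
\nu_\alpha(R),\nu_\beta(R)\le2\rho,\qquad\nu_e(T)\le2\rho'.
$$
When these bounds hold and $\alpha,\beta\in R$,
$$
f_x(e)\le\mathbf1\{x\text{ is wrong on }e\}+\frac2{\rho'}\sum_{z\in\{\alpha,\beta\}}\nu_z\{a\in T:x\text{ is wrong on }za\}.
$$
The sum over such directed edges is at most $8\rho^2\bar X(x)/\pi$. Therefore
$$
\mathbb E\,\frac1{\rho^2M}\sum_{e\subseteq R}f_{\hat x}(e)\le89\xi.\tag{12}
$$

Fix $T$ and a labeling of $T$. The normalized sum in (12) then has mean $M^{-1}\sum_ef_x(e)$. Changing one node's membership in $R$ changes it by at most $4/(\rho^2N)$.

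By bounded differences, its expected largest deviation over all $g^{|T|}$ labelings is at most $C\rho^{-2}\sqrt{\rho'}\le\xi$. Hence
$$
\mathbb E\,M^{-1}\sum_ef_{\hat x}(e)\le90\xi.\tag{13}
$$

**Voting.** Estimate each ratio $x_a^*(x_b^*)^{-1}$ by plurality over trials with $a,b\in T$, breaking ties uniformly. Call the result $\hat y_{ab}$. Let $\operatorname{err}(e)$ be the $\nu_e^{\otimes2}$-measure of the wrong estimates.

A wrong plurality has at least half its votes wrong. Writing $f_j(e)$ for $f_{\hat x}(e)$ in trial $j$, we obtain
$$
\operatorname{err}(e)\le A(e)+\frac{16}J\sum_{j=1}^Jf_j(e).
$$
Here $A(e)$ is the measure of the pairs with fewer than $(\rho')^2J/2$ votes, plus
$$
\frac4{(\rho')^2J}\,\#\{j:\nu_e(T_j)>2\rho'\}.
$$
It depends only on the design, and $\mathbb EA(e)\le o(1)+4\zeta/(\rho')^3\le\xi$.

Given the design, the average of the $f_j(e)$ exceeds its mean by $\xi$ with probability at most $e^{-2\xi^2J}\le k^{-40}$. By (13) and Markov's inequality, with probability at least $1/2$ the design satisfies
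$$
\Pr\{\operatorname{err}(e)>\eta/8\mid\text{design}\}\le k^{-40}
$$
for all but an $\eta$ fraction of the edges.

**Selecting edges without data.** These probabilities do not depend on the truth. Simulate the procedure $k^{20}$ times with all labels equal to the identity. Keep the edges whose error never exceeds $\eta/8$. Redraw the design, at most $k$ times, until a $1-\eta$ fraction is kept.

There are at most $k^4$ adjacent pairs. Except with exponentially small probability, this selection succeeds and every kept pair has failure probability at most $k^{-8}$. Thus all kept edges have error at most $\eta/8$ on the actual data, with probability at least $1-k^{-3}$.

Repeatedly remove nodes with fewer than $\eta d$ kept edges. This loses at most another $2\eta$ fraction of the edges and defines $\mathcal S'$.

**Constructing the functions.** For a kept edge $e$, choose a node $o$ minimizing the $\nu_e^{\otimes2}$-measure of the pairs with $\hat y_{ao}\hat y_{bo}^{-1}\ne\hat y_{ab}$. Averaging over $o\sim\nu_e$ bounds this minimum by $3\eta/8$.

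The labeling $a\mapsto\hat y_{ao}$ therefore has wrong ratios on measure at most $\eta/2$. It agrees with one shift of the truth outside $\nu_e$-measure $\eta/2$, and hence outside $\nu_\alpha$-measure $\eta$ at either end $\alpha$ of $e$.

Labelings for two edges sharing $\alpha$ can now be aligned by majority under $\nu_\alpha$. Propagate these alignments through each component, and take $\phi_\alpha$ from any incident kept edge. ∎
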